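# Beating the Greedy Benchmark in Linearly Constrained Online LQG: A Classification of the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret in linearly constrained online linear quadratic Gaussian (LQG) control has been measured against a greedy benchmark, which applies in each round a minimizer of that round's infinite-horizon cost. In this work, we ask for which constraints this benchmark can be beaten when the costs never change. We show that it is optimal for every plant if and only if the constraint has the form $CK=D$. For every other affine constraint on at least three states, and every $\varepsilon>0$, there is a plant on which a periodic schedule of gains costs less than $\varepsilon$ times the best constant gain. Each gain in the schedule is itself stabilizing and $(1+\varepsilon)$-optimal. Under the same constraints, arbitrarily small cost fluctuations can make both the benchmark and the online Newton on manifold algorithm diverge.

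## 1 Introduction

In online LQG control, the cost matrices arrive one round at a time, and each feedback gain must be chosen before its cost is known. Chang and Shahrampour (2024) studied this problem when the gain must also satisfy a linear constraint. Their algorithm, online Newton on manifold (ONM), tracks a local minimizer $K_t^*$ of the current infinite-horizon cost. Its regret against the greedy policy $u_t=K_t^*x_t$ is bounded in terms of the path-length of $\{K_t^*\}$.

The case for this benchmark is that, once the costs stop changing, it holds a locally optimal constant gain. An online learner, however, need not hold its gain constant. This raises the following question.

*With constant costs, can a learner that obeys the constraint and plays only stabilizing gains beat the benchmark, and by how much?*

Chang and Shahrampour write their constraint as $CK=D$ and run their experiments with a sparsity pattern. Their analysis has no need to separate the two cases, but our question has opposite answers in them. Our contributions are as follows.

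- We classify all affine constraints. The benchmark is optimal on every plant exactly when the constraint can be written as $CK=D$ (Theorem 1).
- For every other affine constraint with $n\ge3$ states, we show that the benchmark can lose by an unbounded factor. This happens although it plays the unique global minimizer, and the winning learner only oscillates along a segment of nearly optimal gains.
- For every such constraint with $n\ge2$, we show that rescaling the control weight by a slowly varying factor in $[1,1+\varepsilon]$ can destabilize both the benchmark and ONM (Theorem 2).

## 2 Related Literature

**I) Policy Optimization and Online Control:**

Without constraints, the Riccati gain is the only stationary point of the cost (Fazel et al., 2018), and it is optimal among all causal policies. With structural constraints, the stabilizing set can be disconnected (Feng and Lavaei, 2019). Talebi and Mesbahi (2024) introduced the Riemannian Newton step and the stability certificate used by ONM. Cohen et al. (2018) bound regret against a fixed gain, whereas Chang and Shahrampour (2024) use the moving benchmark examined here.

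For dynamic controllers, quadratic invariance characterizes convexity of the achievable closed-loop maps (Lessard and Lall, 2016). That condition involves the plant and the constraint together. Ours concerns memoryless gains and involves the constraint alone.

**II) Time-Varying Feedback:**

The closest earlier results show that time variation helps under particular structures. It can remove decentralized fixed modes (Anderson and Moore, 1981), and it can assign poles that constant output feedback cannot (Aeyels and Willems, 1992). These results already give large gaps between constant and periodic control. However, the individual gains need not be stabilizing, so they fall outside the online model above. We are not aware of an earlier classification of the constraints, or of an unbounded gap obtained from nearly optimal gains.

**III) Periodic Optimization and Resonance:**

Testing a steady optimum against small periodic perturbations goes back to Bittanti et al. (1973). Colonius (1988) related the success of such perturbations to nearly undamped modes. Jovanović and Fardad (2008) computed the second-order change of an $H_2$ norm under periodic modulation, and Section 6 is a calculation of this kind.

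We borrow three further ideas. Our three-state model imitates sideband cooling in optomechanics (Aspelmeyer et al., 2014). The instability in Theorem 2 is classical parametric resonance (Meissner, 1918). The reduction of a general constraint is the linear case of a Gröbner degeneration (Eisenbud, 1995, Chapter 15).

## 3 Problem Formulation

In this section, we describe the online problem, the two kinds of constraints, and the ONM update.

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $\rho(M)$ | Spectral radius |
| $\underline\lambda(M),\ \overline\lambda(M)$ | Least and greatest eigenvalue |
| $\mathbb L(M,Z)$ | Solution of $X=MXM^\top+Z$ |
| $A_K$ | Closed-loop matrix $A+BK$ |
| $e_i$ | Standard basis vector |

### 3.2 Linearly Constrained Online LQG Control

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=K_tx_t,\qquad x_1=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are independent $\mathcal N(0,W)$ vectors with $W\succ0$. The constraint is an affine subspace $\mathcal K\subseteq\mathbb R^{m\times n}$ with direction space $\mathcal D=\mathcal K-\mathcal K$. The learner chooses its gains from
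$$\tilde{\mathcal S}=\{K\in\mathcal K:\rho(A_K)<1\},$$
which is assumed to be nonempty.

For weights $Q,R\succ0$, the *frozen cost* of a stabilizing gain is
$$f(K)=\operatorname{Tr}\big((Q+K^\top RK)\,\mathbb L(A_K,W)\big).$$
We write $f^*$ for its minimum over $\tilde{\mathcal S}$, and we call $(A,B,W,Q,R)$ an *instance*.

**Definition 1 (Regularity).** An instance, or its frozen cost, is *regular on $\mathcal K$* if $f$ has exactly one global minimizer $K^*$ on $\tilde{\mathcal S}$ and its Hessian there is positive-definite on $\mathcal D$.

**Regret Definition:** For weights $\{(Q_t,R_t)\}$, let
$$J_T=\mathbb E\sum_{t=1}^T\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big),\qquad \operatorname{Regret}_T=J_T-J_T(\pi).$$
The benchmark $\pi$ plays a minimizer $K_t^*$ of the frozen cost for $(Q_t,R_t)$. Chang and Shahrampour allow nondegenerate local minimizers. We use global ones, so our examples do not depend on a poor choice of local minimum. We write $\bar J=\lim J_T/T$ when the limit exists. With constant weights, $J_T(\pi)\le Tf^*$ and $\bar J(\pi)=f^*$.

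### 3.3 Constraints of Input Type

**Definition 2 (Input Type).** The constraint $\mathcal K$ is of *input type* if $\mathcal K=\{K:CK=D\}$ for some $C$ and $D$.

Such a constraint says only that $Cu_t=Dx_t$, so the remaining input directions may use the whole state. The unconstrained problem is of input type, as is every affine constraint when $n=1$.

A sparsity pattern is of input type only if each row is entirely free or entirely zero. For example, a $3\times6$ pattern with nine zeros, as in the experiments of Chang and Shahrampour, never is. Neither is static output feedback with an output matrix of rank strictly between $0$ and $n$.

### 3.4 Online Newton on Manifold

ONM equips $\tilde{\mathcal S}$ with the metric $\langle G,G'\rangle_K=\operatorname{Tr}(G^\top G'\,\mathbb L(A_K,W))$. After round $t$, it computes the Riemannian Newton direction $G_t$ of that round's frozen cost at $K_t$. It then sets $K_{t+1}=K_t+\min\{1,s_t\}G_t$, where
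$$s_t=\frac{\underline\lambda(\mathcal Q_t)}{2\,\overline\lambda\big(\mathbb L(A_{K_t}^\top,\mathcal Q_t)\big)\,\|BG_t\|},\qquad \mathcal Q_t=Q_t+K_t^\top R_tK_t. \tag{1}$$
The certificate $s_t$ ensures that $K_{t+1}$ is stabilizing.

## 4 Algorithm: Periodic Gain Modulation

The learner that beats the benchmark oscillates around it.

> **Algorithm 1: Periodic Gain Modulation**
>
> **Require:** the minimizer $K^*$, a direction $\Delta\in\mathcal D$, an integer $p\ge2$.
>
> **For** $t=1,2,\dots$, apply $K_t=K^*+\cos(2\pi t/p)\,\Delta$.

Our main construction starts from the continuous-time model
$$A=\begin{pmatrix}-\gamma^2&1&0\\-1&-\gamma^2&0\\0&0&-\gamma\end{pmatrix},\quad B=\gamma\begin{pmatrix}0\\1\\1\end{pmatrix},\quad
\begin{aligned}W&=2\operatorname{diag}(\gamma^2,\gamma^2,\gamma),\\ Q&=\operatorname{diag}(1,1,0),\quad R=r,\end{aligned} \tag{2}$$
with small $\gamma>0$ and gains $K=(a,0,b)$. The first two states form a lightly damped oscillator whose velocity cannot be fed back. The third state is a slow filter of the input.

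Informally, a constant gain can damp the oscillator only by passing its position through the filter. The filter barely responds at the oscillator's frequency, so the added damping is of order $\gamma^2$. Modulating the gain at frequency $1-\gamma$ shifts the signal into the filter's passband and then shifts it back. The added damping is then of order $\gamma$. Appendix B makes this precise.

## 5 Theoretical Results

We now state the classification.

**Theorem 1.** *Let $\mathcal K\subseteq\mathbb R^{m\times n}$ be an affine subspace, and let the weights be constant in time.*

*(i) If $\mathcal K$ is of input type, then every instance has a constant $c$ such that $\operatorname{Regret}_T\ge-c$ for all $T$ and all causal learners with gains in $\mathcal K$.*

*(ii) If $\mathcal K$ is not of input type, then for every $\varepsilon\in(0,1)$ there are a regular instance, a direction $\Delta\in\mathcal D$ and a period $p$ with the following properties.*

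1. *Every gain $K^*+k\Delta$ with $|k|\le1$ is stabilizing and has frozen cost below $(1+\varepsilon)f^*$.*
2. *Under Algorithm 1, the closed loop is exponentially stable and $\bar J<f^*$.*
3. *If $n\ge3$, then $\bar J<\varepsilon f^*$.*

In part (ii), the benchmark has zero path-length, and ONM started at $K^*$ has zero regret. Nevertheless, for $n\ge3$, Algorithm 1 achieves
$$\lim_{T\to\infty}\frac{\operatorname{Regret}_T}{J_T(\pi)}<-(1-\varepsilon).$$
Since costs are nonnegative, this ratio cannot go below $-1$. The advantage is therefore as large as it could be.

**Remark 1.** No slowly moving learner obtains this advantage. Suppose that a deterministic gain sequence stays in a compact subset of $\tilde{\mathcal S}$ and has path-length $o(T)$. The cost in round $t$ is at least the contribution of the last $\ell$ noise terms. This contribution differs from the $\ell$-term truncation of $f(K_t)$ by $O_\ell(\sum_{j=t-\ell}^{t-1}\|K_{j+1}-K_j\|)$. The truncations converge uniformly to $f$ on the compact set, so $\liminf J_T/T\ge f^*$.

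The same constraints also make the benchmark fragile when the costs move slightly.

**Theorem 2.** *Suppose that $\mathcal K$ is not of input type, and let $\varepsilon,\varepsilon'>0$. There are an instance and a periodic sequence $r_t\in[1,1+\varepsilon]$ with $|r_{t+1}-r_t|\le\varepsilon'$ such that the following hold for the weights $(Q,r_tR)$.*

1. *The frozen problem of every round is regular.*
2. *ONM started at $K_1^*$ has $s_t\ge1$ in every round.*
3. *For some $c>0$, both $J_T(\pi)$ and $J_T(\mathrm{ONM})$ exceed $e^{cT}$ for all large $T$.*

Any constant stabilizing gain has cost $O(T)$ on this sequence. Theorem 2 is consistent with the regret bound of Chang and Shahrampour, which assumes a plant-dependent limit on the movement of $K_t^*$. It shows that, under these constraints, no plant-independent bounds on the relative size and speed of the cost changes can replace that assumption.

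**Remark 2.** For $n=2$, the advantage in Theorem 1 is still unbounded if individual gains may be destabilizing. Take
$$A=\begin{pmatrix}0&1\\0&2\alpha\end{pmatrix},\quad B=e_2,\quad K=(k,0),\quad Q=W=I,\quad R=1,$$
with $0<\alpha<1$. The gain $k=-\alpha^2$ is stabilizing. Every closed loop has trace $2\alpha$, so $f^*\ge1/(1-\alpha^2)$. Alternating $k=0$ and $k=-4\alpha^2$ gives a nilpotent two-step product, and its average cost stays bounded as $\alpha\to1$. Lemmas 3, 4 and 5(i) carry this example to every constraint that is not of input type.

## 6 Numerical Example

In this section, we work out a two-state example in exact arithmetic. It also serves as the base case of Theorem 1(ii) for $n=2$. Let
$$A=\tfrac34\operatorname{diag}(1,-1),\quad v=(1,2)^\top,\quad B=v/4,\quad Q=W=\operatorname{diag}(2,1),\quad R=\tfrac1{20},$$
and allow the gains $K=kv^\top$. Put $N=vv^\top/4$, so that $A_K=A+kN$.

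**I) Constant gains.** The matrix $A_K$ has trace $5k/4$ and determinant $9(k-1)/16$. It is stable exactly when $-7/29<k<7/11$. Solving the Lyapunov equation gives
$$\operatorname{Tr}\big(Q\,\mathbb L(A_K,W)\big)=\frac{80}7+\frac{576\,k^2\,(689-257k)}{7(25-9k)(7-11k)(7+29k)}.$$
All four linear factors are positive on the stabilizing interval. The control cost is nonnegative and vanishes at $k=0$. Hence the instance is regular, with $K^*=0$ and $f^*=80/7$.

**II) Alternating gains.** Let $k_t=(-1)^tk$ with $k$ small, and set
$$P=\mathbb L(A,Q)=\mathbb L(A,W)=\tfrac{16}7Q,\qquad F=APN+NPA=\frac67\begin{pmatrix}2&1\\1&-4\end{pmatrix}.$$
The periodic state covariance is $X_t=P+k_tY+O(k^2)$, where $-Y=AYA+F$. Thus $Y_{ij}=-F_{ij}/(1+A_{ii}A_{jj})$.

Telescoping $\mathbb E\,x_t^\top Px_t$ shows that $\bar J-\operatorname{Tr}(PW)$ is the time average of
$$\operatorname{Tr}\big[\big(k_tF+k^2NPN+k^2Rvv^\top\big)X_t\big].$$
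The term linear in $k$ averages to zero. The three contributions to the coefficient of $k^2$ are
$$\operatorname{Tr}(FY)=-\frac{576}{49}\cdot\frac{38}{35},\qquad \operatorname{Tr}(NPNP)=\frac{576}{49},\qquad R\,v^\top Pv=\frac{24}{35}.$$
Therefore
$$\bar J=\frac{80}7-\frac{552}{1715}\,k^2+O(k^3). \tag{3}$$
For every small $k\ne0$, the gains $k$ and $-k$ are each worse than the benchmark, while their alternation is better.

## 7 Conclusion

We classified the affine constraints under which the greedy benchmark of online LQG is always optimal for constant costs. They are exactly the constraints $CK=D$. Under any other affine constraint, nearly optimal gains can be scheduled to beat the benchmark, by an unbounded factor once $n\ge3$. Small cost fluctuations can also destabilize both the benchmark and ONM.

These are worst-case statements over plants. We have not determined the largest advantage available from nearly optimal gains when $n=2$. Another direction is to design online algorithms that compete with periodic structured schedules.

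# Appendix

Appendix A fixes conventions. Appendices B and C prove the two theorems, using the lemmas collected in Appendix D.

## A Conventions and Constants

1. For a continuous-time instance, *stabilizing* means that $A_K$ is Hurwitz. The frozen cost is $\operatorname{Tr}((Q+K^\top RK)X)$, where $A_KX+XA_K^\top+W=0$. We denote continuous time by $\tau$.
2. In either time domain, the frozen cost of a nonstabilizing gain is $+\infty$.
3. Intermediate instances may have $Q\succeq0$, provided that $(A,Q^{1/2})$ is detectable. We always keep $R,W\succ0$. The final instances are in discrete time and have $Q\succ0$.
4. In Appendix B, the constants are fixed in the order $r,\delta,\gamma,s,h$.

## B Proof of Theorem 1

**Part (i).** The claim is trivial if $\mathcal K$ is a point. Otherwise, take $K^\circ\in\mathcal K$, and let the columns of $H$ be a basis of $\ker C$. Admissible inputs have the form $u=K^\circ x+H\tilde u$. In the variables $(x,\tilde u)$, this is an unconstrained stabilizable problem with a positive-definite stage cost.

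By standard Riccati theory, the value iterates $P_j$ with $P_0=0$ converge geometrically to the stabilizing solution $P$, and $f^*=\operatorname{Tr}(PW)$. Every causal policy therefore satisfies
$$J_T\ge\sum_{j=0}^{T-1}\operatorname{Tr}(P_jW)\ge Tf^*-c\ge J_T(\pi)-c.$$

**Part (ii).** We first analyze model (2) and then transfer it to $\mathcal K$.

**Step 1: Zero is the best constant gain.** Let $K=(a,0,b)$ be stabilizing, with stationary covariance $X$. Define
$$\mu=XK^\top,\quad \sigma^2=KXK^\top,\quad y=1-X_{11},\quad d=2-X_{11}-X_{22},$$
and let $\xi_i=X_{i3}/\gamma$ for $i=1,2$ and $\beta=\gamma+\gamma^2$. Then $f(K)=2-d+r\sigma^2$. The Lyapunov equation is equivalent to $X_{12}=-\gamma^2y$ together with
$$d=\gamma ay-b\xi_2,\qquad d=2(1+\gamma^4)y+\gamma\mu_1, \tag{4}$$
$$X_{33}=1+\mu_3,\qquad \beta\xi_1-\xi_2=\mu_1,\qquad \xi_1+\beta\xi_2=\mu_2+\mu_3, \tag{5}$$
where
$$\mu_1=a(1-y)+\gamma b\xi_1,\qquad \mu_2=-\gamma^2ay+\gamma b\xi_2,\qquad \mu_3=\gamma a\xi_1+bX_{33}. \tag{6}$$

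We claim that, for a large absolute constant $r$ and all sufficiently small $\gamma$, every stabilizing $K\ne0$ satisfies $d<r\sigma^2/2$. Suppose instead that $d\ge r\sigma^2/2$. The implied constants below are independent of $a,b,\gamma$ and $r$.

Since $0<d<2$, we have $X_{11},X_{22}<2$ and $\sigma^2<4/r$. In particular, $\sigma$ is small when $r$ is large. The Cauchy–Schwarz inequality gives $|\mu_i|\le\sigma\sqrt{X_{ii}}$. Equations (5) then give, in turn,
$$X_{33}=1+O(\sigma),\qquad \mu_i=O(\sigma),\qquad \xi_i=O(\sigma).$$
The last equation in (6) yields
$$b=O\big(\sigma(1+\gamma|a|)\big). \tag{7}$$

Because $A_K$ is Hurwitz, the sum of its principal $2\times2$ minors is positive:
$$1+\gamma^4-\gamma a+2\gamma^3(1-b)>0.$$
Together with (7), this forces $\gamma a\le3/2$ for small $\gamma$. Hence $2-\gamma a\ge(1+\gamma|a|)/5$. Subtracting the two equations in (4) gives
$$(2+2\gamma^4-\gamma a)\,y=-\gamma\mu_1-b\xi_2,$$
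so $y=O(\gamma\sigma+\sigma^2)$ by (7). In particular, $1-y\ge1/2$.

The first equation in (6) now gives
$$a=O(\sigma)+O\big(\gamma\sigma^2(1+\gamma|a|)\big).$$
Thus $a=O(\sigma)$, and $b=O(\sigma)$ by (7). The first equation in (4) then gives $d=O(\sigma^2)$. This contradicts $d\ge r\sigma^2/2$ for large $r$ and proves the claim.

Fix such an $r$. We have shown that
$$f(K)\ge2+\tfrac r2\,KXK^\top$$
for every stabilizing $K=(a,0,b)$. At $K=0$, we have $X=I$ and $f=2$. Hence the model is regular on these gains, with $K^*=0$ and $f^*=2$.

**Step 2: Nearby constant gains are nearly optimal.** After substituting (6), equations (4) and (5) form a linear system in $(y,d,X_{33},\xi_1,\xi_2)$. Its coefficients are polynomials in $(\gamma,a,b)$. At $(\gamma,a,b)=0$, the system is nonsingular and has solution $(0,0,1,0,0)$.

Consequently, as $(\gamma,a,b)\to0$ with $\gamma>0$, the Lyapunov equation has a solution $X\to I$. Since $W\succ0$, a positive-definite solution implies that $A_K$ is Hurwitz. Moreover, $f(K)\to2$. Set
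$$\Delta=2(\delta,0,\delta^2).$$
For all sufficiently small $\delta$ and $\gamma$, every gain $k\Delta$ with $|k|\le1$ is stabilizing and costs less than $2(1+\varepsilon)$.

**Step 3: Modulation removes almost all of the cost.** Apply $K(\tau)=\Delta\cos\phi$ with $\phi=(1-\gamma)\tau$. Introduce the rotating coordinates
$$z_1=x_1\cos\phi-x_2\sin\phi,\qquad z_2=x_1\sin\phi+x_2\cos\phi,\qquad z_3=x_3.$$
The noise intensity is unchanged by this rotation, and the drift becomes
$$\dot z_1=\gamma(z_2-u\sin\phi)-\gamma^2z_1,\qquad \dot z_2=\gamma(-z_1+u\cos\phi)-\gamma^2z_2,\qquad \dot z_3=\gamma(u-z_3),$$
where
$$u=2\cos\phi\,\big(\delta z_1\cos\phi+\delta z_2\sin\phi+\delta^2z_3\big).$$
For fixed $z$, the means of $u$, $u\cos\phi$ and $u\sin\phi$ over $\phi$ are $\delta z_1$, $\delta^2z_3$ and $0$. The transition matrix over one period is therefore
$$\Phi=I+2\pi\gamma M+O(\gamma^2),\qquad M=\begin{pmatrix}0&1&0\\-1&0&\delta^2\\ \delta&0&-1\end{pmatrix}.$$
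The noise accumulated over one period has covariance $\Omega=4\pi\gamma\,e_3e_3^\top+O(\gamma^2)$.

The characteristic polynomial of $M$ is $\lambda^3+\lambda^2+\lambda+1-\delta^3$, which is Hurwitz for $0<\delta<1$. Thus $\rho(\Phi)<1$ for small $\gamma$.

At the start of a period, the periodic covariance solves $Z=\Phi Z\Phi^\top+\Omega$. Subtract $Z$, divide by $2\pi\gamma$, and let $\gamma\to0$. The limiting equation $MZ_0+Z_0M^\top+2e_3e_3^\top=0$ is nonsingular, so $Z$ converges to its solution
$$Z_0=\frac1{1-\delta^3}\begin{pmatrix}\delta&0&\delta^2\\0&\delta(1-\delta^3)&0\\ \delta^2&0&1\end{pmatrix}.$$
Within one period, the covariance changes by $O(\gamma)$. Since $x_1^2+x_2^2=z_1^2+z_2^2$ and $u^2\le8\delta^2x_1^2+8\delta^4x_3^2$, we obtain
$$\limsup_{\gamma\to0}\bar J\le\frac{2\delta+16r\delta^3+8r\delta^4}{1-\delta^3}.$$
Choose $\delta$, and then $\gamma$, so small that Steps 1 and 2 apply and $\bar J<2\varepsilon=\varepsilon f^*$.

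**Step 4: Transfer to $\mathcal K$.** If $n\ge3$, start from the model just constructed. If $n=2$, start from Section 6, with $p=2$ and $\Delta=kv^\top$. By (3) and continuity, a small $k\ne0$ gives properties 1 and 2 in that case.

In either case, take $\Delta x$ as the new first state coordinate. Then $\Delta=e_1^\top$, and the allowed gains are the rows with zero second entry. Let $\mathcal K_s\to\mathcal L$ be given by Lemma 3, and enlarge the instance to dimensions $(n,m)$ by Lemma 4. The enlarged instance is regular on $\mathcal L$ with minimizer $0$. Along $\Delta=e_1e_1^\top\in\mathcal L$, its frozen and modulated costs are unchanged.

Now replace $Q$ by $Q+sI$ and $\mathcal L$ by $\mathcal K_s$. By Lemma 5, the instance is regular for small $s$, with minimizer $K_s^*\to0$. Also, $\Delta_s=\iota_s(\Delta)-\iota_s(0)\to\Delta$. The frozen costs on the segment, the period transition matrix and the average modulated cost all converge. The strict inequalities in the theorem therefore hold for some $s>0$. The change of coordinates in Lemma 3 gives an instance for $\mathcal K$ with the same costs.

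This completes the proof for $n=2$. For $n\ge3$, sample the resulting instance with step $h=2\pi/((1-\gamma)p)$. By Lemmas 5 and 6, regularity, stability and the strict inequalities persist for large $p$. The sampled schedule, centered at the sampled minimizer, is Algorithm 1. ∎

## C Proof of Theorem 2

**Step 1: A resonant benchmark.** Consider the continuous-time plant with drift
$$\dot x_1=x_2,\qquad \dot x_2=-\zeta x_2+u,\qquad u=-kx_1,$$
where $\zeta>0$, $Q=W=I$ and $R=r\in[1,1+\varepsilon]$. The gain is stabilizing exactly when $k>0$. With $q=1+\zeta^2$, the stationary variances are $(q+k)/(2\zeta k)$ and $(1+k)/(2\zeta)$. Hence
$$2\zeta f=\frac qk+2+k+r(qk+k^2).$$
This function has positive second derivative and diverges at both ends of $(0,\infty)$. The problem is therefore regular, and its minimizer $k(r)$ solves
$$q/k^2=1+r(q+2k).$$
The solution extends continuously to $\zeta=0$ and is strictly decreasing in $r$.

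At $\zeta=0$, put $\omega_0=\sqrt{k(1)}$ and $\omega_1=\sqrt{k(1+\varepsilon)}$, so that $\omega_0>\omega_1$. Hold $r=1$ for time $\pi/(2\omega_0)$, and then hold $r=1+\varepsilon$ for time $\pi/(2\omega_1)$. The transition matrix under $k(r)$ is
$$\begin{pmatrix}0&1/\omega_1\\-\omega_1&0\end{pmatrix}\begin{pmatrix}0&1/\omega_0\\-\omega_0&0\end{pmatrix}=-\operatorname{diag}\Big(\frac{\omega_0}{\omega_1},\frac{\omega_1}{\omega_0}\Big).$$
Its spectral radius exceeds $1$. This remains true for small $\zeta>0$, and after the jumps in $r$ are replaced by short linear ramps. We obtain a continuous function $r(\tau)$ with some period $T_0$.

**Step 2: Transfer and sampling.** Apply Lemmas 3–5 as in Step 4 of Appendix B, with control weight $rI$. The minimizers converge uniformly in $r\in[1,1+\varepsilon]$. This gives a continuous-time instance for $\mathcal K$ such that every pair $(Q,rR)$ is regular. Its minimizers $K(r(\tau))$ still have a period transition matrix of spectral radius above $1$.

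Sample with $h=T_0/p$, and put $r_t=r(th)$. By Lemmas 5 and 6(i), the sampled problems are regular for large $p$, and
$$K_t^*=K(r_t)+o(1)$$
uniformly in $t$ as $p\to\infty$. In particular, both $\max_t|r_{t+1}-r_t|$ and $\max_t\|K_{t+1}^*-K_t^*\|$ tend to zero. Lemma 6(ii) gives exponential growth of $J_T(\pi)$.

**Step 3: ONM follows the benchmark.** In affine coordinates on $\mathcal K$, the Riemannian Newton equation is
$$\sum_j\Big(\partial_i\partial_jf-\sum_l\Gamma_{ij}^l\,\partial_lf\Big)G^j=-\partial_if,$$
where $\Gamma_{ij}^l$ are the Christoffel symbols of the induced metric. By Lemma 6(i), the cost and the metric are smooth up to $h=0$ near the compact curve of minimizers. On that curve, the gradient vanishes and the Hessian is uniformly positive-definite. Therefore
$$G_t=K_t^*-K_t+O(\|K_t-K_t^*\|^2)$$
near the curve, uniformly in $t$ and in small $h$.

In (1), the sampled input matrix is $O(h)$ and the Lyapunov solution is $O(1/h)$. Hence $s_t\ge c'/\|G_t\|$, with $c'>0$ independent of $h$. Whenever $K_t$ is within a fixed small distance of $K_t^*$, we thus have
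$$s_t\ge1,\qquad \|K_{t+1}-K_t^*\|\le\tfrac12\|K_t-K_t^*\|.$$
For large $p$, induction from $K_1=K_1^*$ gives
$$\|K_t-K_t^*\|\le2\max_j\|K_{j+1}^*-K_j^*\|=o(1).$$
Lemma 6(ii) therefore applies to ONM as well. ∎

## D Supplementary Lemmas

**Lemma 3 (Degeneration).** *Suppose that $\mathcal K$ is not of input type. There are invertible matrices $U$ and $V_s$, for $s>0$, and a linear subspace $\mathcal L$ with*
$$e_1e_1^\top\in\mathcal L\subseteq\{K:K_{12}=0\}, \tag{8}$$
*such that $\mathcal K_s=U\mathcal KV_s$ converges to $\mathcal L$. Precisely, there are affine bijections $\iota_s:\mathcal L\to\mathcal K_s$ that converge to the inclusion of $\mathcal L$ as $s\to0$. Every instance for $\mathcal K_s$ is equivalent, by a change of coordinates, to an instance for $\mathcal K$.*

*Proof.* We have $n\ge2$. For a given ordering of the columns, define
$$E_j=\{\Delta e_j:\ \Delta\in\mathcal D,\ \Delta e_i=0\text{ for all }i<j\}\subseteq\mathbb R^m.$$
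Lifting a basis of each $E_j$ gives a basis of $\mathcal D$. In particular, $\dim\mathcal D=\sum_j\dim E_j$.

Suppose that the spaces $E_j$ coincide for every ordering. An ordering that begins with columns $i,j$ gives $\mathcal De_i=E_1=E_2\subseteq\mathcal De_j$. Hence all the spaces $\mathcal De_i$ equal a single space $E$, and $\dim\mathcal D=n\dim E$. Then $\mathcal D$ consists of all matrices with columns in $E$. Choosing $C$ with $\ker C=E$ shows that $\mathcal K$ is of input type, a contradiction.

Fix an ordering for which the $E_j$ do not all coincide, and multiply on the right by $\operatorname{diag}(s,s^2,\dots,s^n)$. A fixed point of $\mathcal K$ tends to $0$. A lifted basis element $\Delta$ with first nonzero column $j$ tends, after division by $s^j$, to $\Delta e_je_j^\top$. This defines the maps $\iota_s$, with limit space
$$\{\Delta:\Delta e_j\in E_j\text{ for all }j\}.$$

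Permute the columns again so that some vector $w$ lies in $E_1\setminus E_2$. Choose $U$ with $Uw=e_1$ and $UE_2\subseteq e_1^\perp$. This gives (8).

Finally, the coordinates $\tilde x=V_s^{-1}x$ and $\tilde u=Uu$ send $K$ to $UKV_s$. Transforming the plant and the weights accordingly preserves stability and all costs. ∎

**Lemma 4 (Padding).** *Take a single-input instance with $2\le n_0\le n$ states and frozen cost $f$. Add $n-n_0$ identical, uncoupled, stable scalar states, with independent unit noise and zero weight. Add $m-1$ inputs with no effect on the plant and positive diagonal weights.*

*Write the first row of a gain $K$ as $(k,k')$ with $k\in\mathbb R^{1\times n_0}$, and write its other rows as $K''$. Then $K$ is stabilizing exactly when $k$ is, and the new cost satisfies*
$$\hat f(K)\ge f(k)+c(K)\big(\|k'\|^2+\|K''\|^2\big),$$
*where $c$ is positive and continuous. Equality holds when $k'=0$ and $K''=0$.*

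*In particular, suppose that $f$ is regular on $\{k_2=0\}$ and its minimizer is a multiple of $e_1^\top$. Then $\hat f$ is regular on every $\mathcal L$ satisfying (8), with the same minimizer padded by zeros.*

*Proof.* The closed loop is block triangular, which gives the stability claim. The original and added noises contribute additively to the cost.

The original noise contributes $f(k)$ through the state and the first input. The added noise reaches the first input through $k'$ and the nonzero stable transfer function $1+k(\lambda I-A-Bk)^{-1}B$. It contributes a positive continuous multiple of $\|k'\|^2$. The other inputs cost at least a positive continuous multiple of $\|K''\|^2$, because the full state covariance is positive-definite. All remaining terms are nonnegative. The last assertion follows from the inequality and (8). ∎

**Lemma 5 (Persistence).** *In either time domain, let $f_r$ be the frozen cost for $(Q,rR)$, where $r$ ranges over a compact subset of $(0,\infty)$.*

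*(i) For each $c$, the sets $\{K:f_r(K)\le c\}$ lie in one compact set of stabilizing gains.*

*(ii) Suppose that every $f_r$ is regular on an affine subspace $\mathcal L$, with minimizer $K(r)$. Let the affine maps $\iota_s$ converge to the inclusion of $\mathcal L$. Let $g_{r,s}\ge f_r$ converge to $f_r$ in $C^2$ on compact sets of stabilizing gains, uniformly in $r$. Then, for small $s$, every $g_{r,s}$ is regular on $\iota_s(\mathcal L)$, and its minimizer converges to $K(r)$ uniformly in $r$.*

*Proof.* (i) Choose $L$ such that $A+LQ^{1/2}$ is stable. The state obeys this fixed stable dynamics, driven by the noise and by $Bu-LQ^{1/2}x$. The latter has mean square $O(f_r(K))$. Hence the stationary covariance $X$ is bounded on the sublevel sets.

Testing the Lyapunov equation on a left eigenvector of $A_K$, with eigenvalue $\lambda$, gives
$$1-|\lambda|^2\ge\underline\lambda(W)/\|X\|\qquad\text{or}\qquad -2\operatorname{Re}\lambda\ge\underline\lambda(W)/\|X\|,$$
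in discrete or continuous time, respectively. Thus the stability margin is uniform.

Finally, $f_r(K)\ge r\,\underline\lambda(R)\,\underline\lambda(X)\|K\|^2$. In discrete time, $X\succeq W$. In continuous time, testing on a least eigenvector of $X$ gives $\underline\lambda(X)\ge\underline\lambda(W)/(2\|A_K\|)$. In both cases, $K$ is bounded.

(ii) Part (i) and uniqueness imply that $K(r)$ is continuous. Consider the gains $K\in\iota_s(\mathcal L)$ with $g_{r,s}(K)\le g_{r,s}(\iota_sK(r))$. Since $g_{r,s}\ge f_r$, these gains lie in a fixed compact set of stabilizing gains for small $s$.

Along any sequence with $s\to0$ and $r\to r_0$, each of their limit points minimizes $f_{r_0}$ on $\mathcal L$. They are therefore within $o(1)$ of $K(r)$, uniformly in $r$. On a ball of fixed small radius around $K(r)$, the function $g_{r,s}\circ\iota_s$ is strongly convex for small $s$. This gives existence, uniqueness and nondegeneracy of the minimizer. ∎

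**Lemma 6 (Sampling).** *Given a continuous-time instance with $Q\succ0$ and frozen cost $f$, let $f^h$ be the frozen cost of the discrete-time instance $(I+hA,hB,hW,Q,R)$.*

*(i) We have $f^h\ge f$. On compact sets of stabilizing gains, the sampled covariance and cost converge to their continuous-time counterparts, with all derivatives, as $h\to0$.*

*(ii) Let $K(\tau)$ be continuous with period $T_0$ and period transition matrix $\Phi$. Let $h=T_0/p$, and suppose that $K_t=K(th)+o(1)$ uniformly in $t$ as $p\to\infty$.*

- *If $\rho(\Phi)<1$ and $\{K_t\}$ is $p$-periodic, then the sampled closed loop is exponentially stable for large $p$, and its average cost converges to that of $K(\tau)$.*
- *If $\rho(\Phi)>1$, then $J_T$ grows exponentially for every large $p$.*

*Proof.* (i) If $\rho(I+hA_K)<1$, then $A_K$ is Hurwitz, and the sampled covariance solves
$$A_KX^h+X^hA_K^\top+W+hA_KX^hA_K^\top=0.$$
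The last term is positive semidefinite, so $X^h\succeq X$ and $f^h\ge f$. On a compact set of stabilizing gains, $I+hA_K$ is stable for small $h$. The displayed linear system is nonsingular at $h=0$, so its solution is smooth in $(K,h)$ there.

(ii) Convergence of Euler's method shows that the products
$$\Phi_j=(I+hA_{K_{(j+1)p}})\cdots(I+hA_{K_{jp+1}})$$
converge to $\Phi$, uniformly in $j$. It also gives convergence of the affine maps that propagate the covariance through a period. If $\rho(\Phi)<1$, their fixed points converge, and so do the average costs.

Suppose that $\rho(\Phi)>1$. Split $\mathbb R^n=E^+\oplus E^-$ into the invariant subspaces for the eigenvalues of modulus above $1$ and at most $1$. In suitable norms,
$$\|\Phi x^+\|\ge\lambda_+\|x^+\|,\qquad \|\Phi x^-\|\le\lambda_-\|x^-\|,\qquad \lambda_+>\max\{1,\lambda_-\}.$$
Every matrix sufficiently close to $\Phi$ preserves the cone $\|x^-\|\le\|x^+\|$. On that cone, it expands $\|x^+\|$ by a fixed factor above $1$. Hence $\|\Phi_j\cdots\Phi_1\|$ grows exponentially in $j$.

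The covariance of $x_{p+1}$ is at least $hW$, so
$$\mathbb E\|x_{(j+1)p+1}\|^2\ge h\,\underline\lambda(W)\,\|\Phi_j\cdots\Phi_1\|^2.$$
Since $Q\succ0$, the cost grows exponentially as well. ∎
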